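\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\nuup}{\overline{\nu}_n^{\epsilon}}
\newcommand{\nulow}{\underline{\nu}_n^{\epsilon}}
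\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the error rates for community detection\\ in sparse latent space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gao, Ma and Yuan on the error rate of spectral clustering with leave-one-out refinement in sparse latent eigenmodels.
A single event of probability $1-o(1)$ makes all $n$ initializations accurate at once, so first and second moments can replace the concentration analysis of the original proof.
Several hypotheses become unnecessary.
We also obtain the matching minimax lower bound from one change of measure.
\end{abstract}

\section{Introduction}

Latent space models explain the edges of a network by unobserved attributes of its nodes.
In the latent eigenmodel \cite{hoff}, node $i\in[n]=\{1,\dots,n\}$ carries a degree parameter $\alpha_i\in\R$ and a position $z_i\in\R^d$.
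The adjacency matrix $A$ is symmetric with zero diagonal. Given the attributes, its entries above the diagonal are independent Bernoulli variables with means
\begin{equation}\label{eq:model}
P_{ij}=S(\alpha_i+\alpha_j+z_i^\top Hz_j),\qquad S(s)=\frac{e^s}{1+e^s},
\end{equation}
where $H$ is a symmetric $d\times d$ matrix.
Communities arise when the law of $z_i$ depends on a label $\sigma_i$, and the problem is to recover the labels from $A$.

Gao, Ma and Yuan \cite{gmy} studied two balanced communities with Gaussian positions.
Their main theorem bounds the misclustering proportion of a spectral method refined by edge counting.
The bound is the sum of a network term and a latent space term, and a companion lower bound says that both exponents are sharp under an eigenvector condition.
The proofs are long. This paper gives short ones.

\subsection{Main contributions}

Our main contribution is a simpler proof of the upper bound \cite[Theorem 3.1]{gmy}, for the same algorithm and with the same rate.

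The algorithm runs its initialization $n$ times, deleting one node each time.
In \cite{gmy}, the probability that run $i$ goes wrong is added to the error probability of node $i$.
Every auxiliary estimate must therefore hold with probability $1-n^{-1-C}$.
This calls for a lemma on truncated Gaussian moment generating functions, two rounds of Bernstein inequalities with explicit variance computations for a double sum over the positions, and further Bernstein inequalities for row sums.
A three-case argument then compares the resulting bound with the target rate.

We need none of these steps.
Deleting a row and a column cannot increase an operator norm.
Hence, once $A$ is close to a rank-two matrix, all $n$ runs are accurate for a deterministic reason.
The exceptional event is paid for only once, outside the first moment bound on the number of errors, so its probability may tend to zero arbitrarily slowly.
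Markov's inequality is then enough to control it, and no polynomial remainder has to be compared with the rate.
Each vote is handled by one Chernoff bound with an explicit parameter.
As a by-product, the fourth moment condition of \cite{gmy} and one of its growth conditions are dropped.

Secondly, we prove the lower bound \cite[Theorem 3.2]{gmy} without identifying the likelihood ratio test.
We exclude only the classes that consist of exact bisections, for which that bound can fail.

\subsection{Relation to prior work}

The closest work is \cite{gmy}, which contains the only earlier proof that we know. Our numbering and comparisons refer to its arXiv version.
The algorithm, and the plan of analyzing it by conditioning on the initializer and applying a Chernoff bound, are due to Gao, Ma, Zhang and Zhou \cite{gmzz17,gmzz18}.
Our treatment of the clustering step is a condensed form of the arguments in \cite{lr,gmzz18}.
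Passing a norm bound to all leave-one-out matrices is a familiar device in eigenvector analysis \cite{afwz}.
In recent work on blockmodels, Zhou \cite{zhou} also passes from events about the whole graph to an event that ignores one row before conditioning.

The bound on $\|A-P\|_2$ in Lemma \ref{lem:norm} is known \cite{bvh,lvy}, and \cite{gmy} quotes a tail version of it.
We include a brief proof, built on the marking of steps introduced by Sinai and Soshnikov \cite{ss}, so that only textbook facts are used.
The lower bound combines Assouad's averaging argument, the nearly balanced label vectors of Zhang and Zhou \cite{zz}, and the classical Cram\'er change of measure.

\paragraph{Notation}
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms. We set $P_{ii}=0$.
The symbols $O(\cdot)$, $o(\cdot)$, $\lesssim$ and $\gtrsim$ refer to $n\to\infty$.
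They may depend on fixed parameters, including $\epsilon$, but they are uniform in the label vector, the node indices and the realization within the event under discussion.
Throughout, $n$ is sufficiently large.

\section{Method}\label{sec:method}

We recall Algorithms 1 and 3 of \cite{gmy} for two communities, which we label $+1$ and $-1$.

\paragraph{Initialization}
Given an $m\times m$ adjacency matrix $A'$, let $\wh P$ minimize $\|A'-\wh P\|_{\rm F}$ among matrices of rank at most two.
Let $\wh P_j$ be its $j$th row and $\wh\beta_j=\|\wh P_j\|_1$.
A node with $\wh\beta_j=0$ receives the label $t_j=0$.
For the other nodes, find labels $t_j\in\{\pm1\}$ and centers $v_{+1},v_{-1}\in\R^m$ for which the weighted $2$-median cost
\begin{equation}\label{eq:cost}
\sum_{j:\,\wh\beta_j>0}\wh\beta_j\,\bigl\|\wh P_j/\wh\beta_j-v_{t_j}\bigr\|_1
\end{equation}
is at most $\kappa$ times its minimum. Here $\kappa\ge1$ is any fixed constant.

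\paragraph{Refinement}
For each $i\in[n]$, let $A^{(-i)}$ be $A$ without row and column $i$.
Run the initialization on $A^{(-i)}$ to get labels $t^{(i)}_j$, $j\ne i$.
Node $i$ then votes: $t^{(i)}_i$ is the $u\in\{\pm1\}$ that maximizes the average of $A_{ij}$ over $\{j\neq i:t^{(i)}_j=u\}$.

\paragraph{Alignment}
Put $\wh\sigma_1=t^{(1)}_1$. For $i\ge2$, let $\wh\sigma_i$ be the $u\in\{\pm1\}$ that maximizes
\begin{equation}\label{eq:align}
\bigl|\{j:t^{(1)}_j=u\}\cap\{j:t^{(i)}_j=t^{(i)}_i\}\bigr|.
\end{equation}
The output is $\wh\sigma$.
Ties and empty averages are resolved by any fixed rule.
If the clustering routine uses independent random seeds, we condition on them.

\section{Theoretical results}

\subsection{A decision-theoretic framework}

Fix $d$, $\mu\in\R^d$ and $H$ with $\|H\|_2=1$.
Let $\alpha_1,\dots,\alpha_n$ be i.i.d.\ with law $F_\alpha$. Independently of them, let $y_1,\dots,y_n$ be i.i.d.\ $N_d(\mu,\tau^2I_d)$.
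Both $F_\alpha$ and $\tau>0$ may vary with $n$.
For a deterministic $\sigma\in\{\pm1\}^n$, put
\[
z_i=\sigma_iy_i\sim N_d(\sigma_i\mu,\tau^2I_d)
\]
and draw $A$ from \eqref{eq:model}.
Given a sequence $\delta_n\to0$, the class $\cP_n$ consists of these models with $|\sum_i\sigma_i|\le\delta_nn$.
The loss is
\[
\ell(\sigma,\wh\sigma)=\min_{\pi=\pm1}\frac1n\sum_{i=1}^n\ind(\pi\wh\sigma_i\ne\sigma_i).
\]

\subsection{Assumptions on model parameters}

\begin{assumption}\label{as:alpha}
We have $\alpha_i=\abar+\omega_i$, where $\abar$ is deterministic, $\E e^{2\omega_1}\le C$ and $-\underline\omega\le\omega_i\le\omega'$.
Here $C$ and $\underline\omega$ are constants, and
\[
\abar+\omega'\to-\infty,\qquad ne^{2\abar}/\sqrt{\log n}\to\infty,\qquad e^{\omega'}/(ne^{2\abar})\to0.
\]
\end{assumption}

\begin{assumption}\label{as:tau}
$\tau\le c/\sqrt{\log n}$ for a constant $c$.
\end{assumption}

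\begin{assumption}\label{as:h}
$h:=\mu^\top H\mu>0$.
\end{assumption}

\begin{assumption}\label{as:eig}
$H\mu=\lambda\mu$ for some $\lambda>0$.
\end{assumption}

The last three assumptions are those of \cite{gmy}.
The first is weaker than its counterpart there, which also requires $\E\omega_1=0$, $e^{\omega'}=o(n/\log n)$ and a tail bound on the empirical fourth moments of the $e^{\omega_i}$.

It is convenient to normalize the degree parameters. Set
\[
a=(\E e^{\alpha_1})^2,\qquad \theta_i=e^{\omega_i}/\E e^{\omega_1},\qquad \theta_*=e^{\omega'}/\E e^{\omega_1}\ge1,
\]
so that $e^{\alpha_i+\alpha_j}=a\theta_i\theta_j$.
Since $e^{-\underline\omega}\le\E e^{\omega_1}\le\sqrt C$, Assumption \ref{as:alpha} gives
\begin{equation}\label{eq:theta}
\E\theta_i=1,\quad \E\theta_i^2\lesssim1,\quad 1\lesssim\theta_i\le\theta_*,\quad a\theta_*^2\to0,\quad \theta_*+\sqrt{\log n}=o(na).
\end{equation}

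\subsection{Rates of convergence}

Let $p(\alpha,y)=\E S(\alpha+\alpha_2+y^\top Hy_2)$ and $q(\alpha,y)=\E S(\alpha+\alpha_2-y^\top Hy_2)$ be the mean connection probabilities within and between communities.
Their R\'enyi divergence of order $1/2$ is
\[
I(\alpha,y)=-2\log\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr).
\]
Put $\rho=h/\|H\mu\|_2$ and $\cB_\epsilon=\{y:\|y-\mu\|_2\le\sqrt{1-\epsilon/4}\,\rho\}$.
The rates of \cite{gmy} are
\begin{align*}
\nuup&=\E\Bigl[\ind(y_1\in\cB_\epsilon)\,e^{-(1-\epsilon)nI(\alpha_1,y_1)/2}\Bigr]+e^{-(1-\epsilon)\rho^2/(2\tau^2)},\\
\nulow&=\E\Bigl[\ind(y_1\in\cB_\epsilon)\,e^{-(1+\epsilon)nI(\alpha_1,y_1)/2}\Bigr]+e^{-(1+\epsilon)\rho^2/(2\tau^2)}.
\end{align*}
The exponent has a simple form in terms of $x_i:=y_i^\top H\mu$.

\begin{lemma}\label{lem:exponent}
Let Assumptions \ref{as:alpha} and \ref{as:h} hold, let $\tau\to0$, and fix $\epsilon\in(0,1)$.
On the event $y_i\in\cB_\epsilon$ we have $\epsilon h/8\le x_i\le2h$ and, uniformly,
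\[
\frac n2I(\alpha_i,y_i)=(1+o(1))\,na\theta_i(\cosh x_i-1)\to\infty.
\]
\end{lemma}

\paragraph{Upper bounds}
The errors of the $i$th initialization form the set
\[
M_i=\{j\ne i:\pi_it^{(i)}_j\ne\sigma_j\},
\]
where the sign $\pi_i$ is chosen to minimize $\sum_{j\in M_i}\theta_j$, with $\pi_i=1$ in case of a tie.
All these sets are small simultaneously.

\begin{proposition}\label{prop:init}
Under Assumptions \ref{as:alpha}--\ref{as:h}, $\max_{i\in[n]}n^{-1}\sum_{j\in M_i}\theta_j\to0$ in probability, uniformly over $\cP_n$.
\end{proposition}

We can now state the main theorem.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:alpha}--\ref{as:h}, for every fixed $\epsilon\in(0,1)$ the estimator of Section \ref{sec:method} satisfies
\[
\lim_{n\to\infty}\ \sup_{\cP_n}\ \Prob\{\ell(\sigma,\wh\sigma)>\nuup\}=0.
\]
\end{theorem}

For $\epsilon\ge1$ there is nothing to prove, because the second term of $\nuup$ is at least one.
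The further hypothesis $\overline\nu_n^0\to0$ made in \cite{gmy} is not needed.

\paragraph{Lower bounds}
Under the eigenvector condition, neither exponent can be improved.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:alpha}, \ref{as:h} and \ref{as:eig} hold and let $\tau\to0$.
Suppose that $\cP_n$ contains a model with $\sum_i\sigma_i\ne0$, as it does when $\delta_n\ge2/n$.
Then for every fixed $\epsilon\in(0,1)$,
\[
\inf_{\wh\sigma}\ \sup_{\cP_n}\ \E\,\ell(\sigma,\wh\sigma)\gtrsim\nulow.
\]
\end{theorem}

The condition $\tau\to0$ follows from the hypothesis $\overline\nu_n^0\to0$ of \cite{gmy}.
The condition on $\cP_n$ is not stated there, but the proof there uses the stronger property $n\delta_n\to\infty$.
Remark \ref{rem:bisection} shows that it cannot be omitted.

\section{Discussions}

The proof of Theorem \ref{thm:upper} separates two kinds of failure.
A wrong vote affects one node, and its probability must be found with the correct exponent.
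An atypical configuration of latent variables, or a large value of $\|A-P\|_2$, affects all runs together, and its probability only has to vanish.
This is true even when $\nuup<1/n$, where the theorem asserts exact recovery.
For this reason the polynomial tail bounds in the intermediate propositions of \cite{gmy} are neither used nor reproved here.

Like the original theorem, ours concerns the leave-one-out algorithm.
The variant with a single initialization lacks the conditional independence used in Appendix \ref{app:upper} and would need another argument.

\appendix

\section{Proof of Lemma \ref{lem:exponent}}

By Cauchy--Schwarz, $|x_i-h|\le\sqrt{1-\epsilon/4}\,h\le(1-\epsilon/8)h$, which is the first claim.
For fixed $s$ and bounded $y$, the Gaussian moment generating function gives
\begin{equation}\label{eq:mgf}
\E e^{s\,y^\top Hy_2}=e^{s\,y^\top H\mu}+o(1).
\end{equation}
Since $e^s-e^{2s}\le S(s)\le e^s$, it follows from \eqref{eq:theta} and \eqref{eq:mgf} that at $(\alpha_i,y_i)$
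\[
p=a\theta_i(e^{x_i}+o(1)),\qquad q=a\theta_i(e^{-x_i}+o(1)).
\]
Both tend to zero, so $I=p+q-2\sqrt{pq}+O((p+q)^2)=2a\theta_i(\cosh x_i-1+o(1))$.
Finally, $\cosh x_i-1\gtrsim1$ and $na\theta_i\gtrsim na\to\infty$. \qed

\section{Proof of Proposition \ref{prop:init}}

\subsection{A standard norm bound}

Readers who know the following consequence of \cite{bvh} may skip its proof.

\begin{lemma}\label{lem:norm}
Let $A$ be the adjacency matrix of a random graph on $n\ge2$ nodes with independent edges and expected degrees at most $D$.
Then $\E\|A-\E A\|_2\lesssim\sqrt{D+\log n}$.
\end{lemma}

\begin{proof}
Let $Y$ be obtained from $A$ by giving each edge an independent random sign.
Symmetrization gives $\E\|A-\E A\|_2\le2\E\|Y\|_2$.
Fix $A$ and let $\Delta$ be its maximum degree.
Then $\E[\tr Y^{2k}\mid A]$ counts the \emph{even walks}: closed walks of length $2k$ that use every edge an even number of times.

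Along a walk, call an edge \emph{open} when it has been used an odd number of times so far. Each step opens or closes its edge.
Give a closing step the weight $1/(2f)$, where $f$ is the number of open edges at the vertex it leaves.
Give an opening step the weight $(1+g)/(2\Delta+4k)$, where $g$ is the number of earlier opening steps into the vertex it enters.
During the first $2k$ steps, the available moves of each kind have total weight at most $1/2$.
So, multiplying weights along walks, all walks of length $2k$ together weigh at most $n$.

An even walk has $k$ opening steps. Say that $k_v$ of them enter $v$.
Half of the steps incident to $v$ enter $v$, and half are closing. Hence exactly $k_v$ closing steps leave $v$.
Whenever the walk is at $v$, it has left $v$ at most as often as it has entered. So the number of open edges at $v$ is at most
\[
\#\{\text{opening entries}\}-\#\{\text{closing entries}\}+\#\{\text{entries}\}\le2k_v,
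\]
where entries are counted up to that time. Therefore every even walk weighs at least
\[
(4\Delta+8k)^{-k}\prod_v\frac{k_v!}{(2k_v)^{k_v}}\ge\bigl(8e(\Delta+2k)\bigr)^{-k},
\]
and there are at most $n(8e(\Delta+2k))^k$ of them.
Taking $k=\lceil\log n\rceil$ gives $\E[\|Y\|_2\mid A]\lesssim\sqrt{\Delta+\log n}$.
We conclude by Jensen's inequality and $\E\Delta\le\log\E e^\Delta\le\log n+(e-1)D$.
\end{proof}

\subsection{One event for all initializations}

\paragraph{Step 1: The event.}
Since $\tau^{-2}\|y_j-\mu\|_2^2$ is $\chi^2_d$ and $\E e^{(1-s)\chi_d^2/2}=s^{-d/2}$,
\begin{equation}\label{eq:chi}
\Prob(\|y_j-\mu\|_2>r)\le s^{-d/2}e^{-(1-s)r^2/(2\tau^2)}\qquad(r>0,\ 0<s<1).
\end{equation}
With $s=1/2$ and Assumption \ref{as:tau}, this shows that $\cK=\{\max_j\|y_j-\mu\|_2\le3c\}$ has probability $1-o(1)$.
Define
\[
B_{ij}=a\theta_i\theta_je^{\sigma_i\sigma_jh}=a\theta_i\theta_j(\cosh h+\sigma_i\sigma_j\sinh h),
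\qquad \zeta_j=\|y_j-\mu\|_2+a\theta_*^2.
\]
The matrix $B$ has rank at most two. The $\zeta_j$ are independent of the $\theta_i$, and $\E\zeta_j^2\to0$.
On $\cK$ all positions are bounded, so $y_i^\top Hy_j=x_i+O(\zeta_j)$ and $x_i=h+O(\zeta_i)$, while the denominator in \eqref{eq:model} is $1+O(a\theta_*^2)$.
Thus on $\cK$, for $i\ne j$,
\begin{equation}\label{eq:P}
P_{ij}=a\theta_i\theta_j\bigl\{e^{\sigma_i\sigma_jx_i}+O(\zeta_j)\bigr\}
=B_{ij}+O\bigl(a\theta_i\theta_j(\zeta_i+\zeta_j)\bigr).
\end{equation}
Apply Lemma \ref{lem:norm} to $A-P$ given the latent variables, with $D\lesssim a\theta_*\sum_j\theta_j$ on $\cK$.
Bound the diagonal part of $P-B$ by its largest absolute entry, and the rest by its Frobenius norm.
By Jensen's inequality, Cauchy--Schwarz and \eqref{eq:theta},
\[
\E\bigl[\ind(\cK)\|A-B\|_2\bigr]\lesssim\sqrt{na\theta_*+\log n}+a\theta_*^2
+a\Bigl(\E\sum_i\theta_i^2\Bigr)^{1/2}\Bigl(\E\sum_j\theta_j^2\zeta_j^2\Bigr)^{1/2}=o(na).
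\]
Moreover, the $\theta_j$ are independent with mean one and bounded variance, so
\[
R=\frac1n\sum_j\theta_j\zeta_j+\max_{u=\pm1}\Bigl|\frac1n\sum_{j:\,\sigma_j=u}\theta_j-\frac12\Bigr|+\frac{\theta_*}n+\delta_n
\]
satisfies $\E R\to0$.
By Markov's inequality, there is a deterministic sequence $\eta=\eta_n\to0$ for which the events
\[
\cL=\cK\cap\{R\le\eta\},\qquad \cE=\cL\cap\{\|A-B\|_2\le\eta na\}
\]
have probability $1-o(1)$, uniformly over $\cP_n$.
The event $\cL$ depends only on the latent variables. On it,
\begin{equation}\label{eq:mass}
\sum_{j\ne i:\,\sigma_j=u}\theta_j=\frac n2+O(\eta n)\qquad\text{for all }i\in[n],\ u=\pm1.
\end{equation}

\paragraph{Step 2: A deterministic bound.}
We finish the proof by showing that, for a constant $C_0$,
\begin{equation}\label{eq:all}
\text{on }\cE,\qquad\sum_{j\in M_i}\theta_j\le C_0\eta n\quad\text{for every }i\in[n].
\end{equation}
Work on $\cE$ and fix $i$. Let $A'$ and $B'$ be $A$ and $B$ without row and column $i$. All indices below differ from $i$.
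The $j$th row of $B'$ equals $\beta_jb_{\sigma_j}$, where $\beta_j$ is its $\ell_1$ norm and $b_u$ is the probability vector proportional to $(\theta_le^{u\sigma_lh})_l$.
By \eqref{eq:mass}, $\beta_j=na\theta_j(\cosh h+O(\eta))$ and $\sum_l\sigma_l(b_u)_l=u\tanh h+O(\eta)$. Hence
\[
\beta_j\ge na\theta_j,\qquad\|b_{+1}-b_{-1}\|_1\ge\tanh h.
\]

Put $e_j=\|\wh P_j-\beta_jb_{\sigma_j}\|_1$ and $\Gamma=\sum_je_j$.
The matrix $\wh P$ is a truncated singular value decomposition of $A'$, so it is also a best rank-two approximation in operator norm.
As $\wh P-B'$ has rank at most four,
\[
\Gamma\le n\|\wh P-B'\|_{\rm F}\le2n\|\wh P-B'\|_2\le4n\|A'-B'\|_2\le4n\|A-B\|_2\le4\eta n^2a.
\]
Since $|\wh\beta_j-\beta_j|\le e_j$, the true labels with centers $b_{\pm1}$ have cost \eqref{eq:cost} at most $2\Gamma$.
The computed labels and centers have cost at most $2\kappa\Gamma$, and the triangle inequality gives
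\[
\sum_{j:\,\wh\beta_j>0}\wh\beta_j\|v_{t_j}-b_{\sigma_j}\|_1\le2(1+\kappa)\Gamma.
\]
For $u=\pm1$, let $b_{\phi(u)}$ be the nearer of $b_{\pm1}$ to $v_u$ in $\ell_1$. Put $\phi(0)=0$ and $M=\{j:\phi(t_j)\ne\sigma_j\}$.
Each $j\in M$ has $\wh\beta_j=0$ or $\|v_{t_j}-b_{\sigma_j}\|_1\ge\frac12\tanh h$. Therefore
\[
na\sum_{j\in M}\theta_j\le\sum_{j\in M}(e_j+\wh\beta_j)\le\Bigl(1+\frac{4(1+\kappa)}{\tanh h}\Bigr)\Gamma=O(\eta n^2a).
\]
If $\phi(1)=\phi(-1)$, then $M$ would contain an entire community, which contradicts \eqref{eq:mass}.
So $\phi$ is multiplication by a sign, and \eqref{eq:all} follows from the choice of $\pi_i$. \qed

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:lower}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\cF_i$ be the $\sigma$-field generated by $A^{(-i)}$ and all the latent variables.
Given $\cF_i$, the entries $A_{ij}$, $j\ne i$, are independent with means $P_{ij}$. Define
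\[
\cG_i=\cL\cap\Bigl\{\sum_{j\in M_i}\theta_j\le C_0\eta n\Bigr\},\qquad\cW_i=\{\pi_it^{(i)}_i\ne\sigma_i\}.
\]
The event $\cW_i$ is a wrong vote.
We have $\cG_i\in\cF_i$, and $\cE\subset\cG_i$ for every $i$ by \eqref{eq:all}.
On $\cG_i$ we also have $|M_i|=O(\eta n)$, because $\theta_j\gtrsim1$.

\paragraph{Step 1: Reduction to the votes.}
Work on $\cE$. Up to $O(\eta n)$ nodes, the two sets in \eqref{eq:align} are the true communities with labels $\pi_1u$ and $\pi_it^{(i)}_i$.
Their intersection has size $n/2+o(n)$ if these labels agree, and $o(n)$ otherwise.
Hence $\pi_1\wh\sigma_i=\pi_it^{(i)}_i$ for all $i$, and so $n\ell(\sigma,\wh\sigma)\le\sum_i\ind(\cW_i\cap\cG_i)$ on $\cE$.
By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob\{\ell(\sigma,\wh\sigma)>\nuup\}\le\Prob(\cE^c)+\frac{\max_i\Prob(\cW_i\cap\cG_i)}{\nuup}.
\end{equation}

\paragraph{Step 2: One vote.}
Work on $\cG_i\cap\{y_i\in\cB_\epsilon\}$.
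The cluster sizes $m_u=|\{j\ne i:t^{(i)}_j=u\}|$, $u=\pm1$, are $n/2+O(\eta n)$.
For $j\neq i$, set $w_j=\sigma_i\pi_iu\,n/(2m_u)$ if $t^{(i)}_j=u\ne0$, and $w_j=0$ otherwise.
These weights are $\cF_i$-measurable and bounded, and $w_j=\sigma_i\sigma_j+O(\eta)$ for $j\notin M_i$.
A wrong vote forces $\sum_{j\ne i}w_jA_{ij}\le0$.
The Chernoff bound with parameter $x_i>0$ gives
\[
\Prob(\cW_i\mid\cF_i)\le\prod_{j\ne i}\bigl\{1+P_{ij}(e^{-x_iw_j}-1)\bigr\}
\le\exp\Bigl\{\sum_{j\ne i}P_{ij}(e^{-x_iw_j}-1)\Bigr\}.
\]
By the first equality in \eqref{eq:P},
\[
P_{ij}(e^{-x_iw_j}-1)=a\theta_i\theta_j\bigl\{1-e^{\sigma_i\sigma_jx_i}+O\bigl(\zeta_j+\eta+\ind(j\in M_i)\bigr)\bigr\}.
\]
By \eqref{eq:mass} and the definition of $\cG_i$, these terms sum to $-na\theta_i(\cosh x_i-1+O(\eta))$.
By Lemma \ref{lem:exponent}, this is at most $-(1-\epsilon/2)nI(\alpha_i,y_i)/2$.

Now take expectations, and bound $\Prob(y_i\notin\cB_\epsilon)$ by \eqref{eq:chi} with $s=\epsilon/4$:
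\[
\Prob(\cW_i\cap\cG_i)\le\E\Bigl[\ind(y_1\in\cB_\epsilon)\,e^{-(1-\epsilon/2)nI(\alpha_1,y_1)/2}\Bigr]
+(4/\epsilon)^{d/2}e^{-(1-\epsilon/2)\rho^2/(2\tau^2)}.
\]
Since $nI\to\infty$ uniformly on $\cB_\epsilon$ and $\tau\to0$, each term is of smaller order than the corresponding term of $\nuup$.
So the right side of \eqref{eq:markov} tends to zero, uniformly over $\cP_n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $\Prob_\sigma$ for the law of $A$ under $\sigma$.
The affinity $\aff(\Prob,\Prob')=\int\min(d\Prob,d\Prob')$ is the least possible sum of the two error probabilities of a test.
It cannot decrease when the same Markov kernel is applied to both laws.

\paragraph{Step 1: Reduction to one label.}
Let $2k+1$ be the largest odd number not exceeding $n/2$, and let $T\subset[n]$ have this size.
Fix labels outside $T$ whose sum is $0$ or $1$. Let $\Sigma$ be the set of their extensions with $\sum_{i\in T}\sigma_i=\pm1$.
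On $\Sigma$, the total $\sum_i\sigma_i$ is $\pm1$ for odd $n$, and $0$ or $2$ for even $n$. So all these models lie in $\cP_n$.
Since $|T|\le n/2$, the loss $\ell$ is the normalized Hamming distance on $\Sigma$.
Given $\wh\sigma$, let $\widetilde\sigma$ be an $\ell$-nearest point of $\Sigma$. Then $\ell(\sigma,\widetilde\sigma)\le2\ell(\sigma,\wh\sigma)$ for $\sigma\in\Sigma$.

Call $\sigma,\sigma'\in\Sigma$ neighbors if they differ at exactly one node $i$. In that case
\[
\Prob_\sigma(\widetilde\sigma_i\ne\sigma_i)+\Prob_{\sigma'}(\widetilde\sigma_i\ne\sigma_i')\ge\aff(\Prob_\sigma,\Prob_{\sigma'}).
\]
Every $\sigma\in\Sigma$ has $k+1$ neighbors. Summing over the $|\Sigma|(k+1)/2$ pairs gives
\[
\sup_{\cP_n}\E\,\ell(\sigma,\wh\sigma)\ge\frac{k+1}{4n}\,\min_{\text{neighbors}}\aff(\Prob_\sigma,\Prob_{\sigma'}).
\]
Fix neighbors that differ at node $i$. It suffices to show that their affinity is at least each of the two terms of $\nulow$.

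\paragraph{Step 2: The latent space term.}
Under both label vectors, $A$ is generated from $z_i$ by the same kernel.
Assumption \ref{as:eig} gives $\rho=\|\mu\|_2$. Hence
\[
\aff(\Prob_\sigma,\Prob_{\sigma'})\ge\aff\bigl(N_d(\mu,\tau^2I_d),N_d(-\mu,\tau^2I_d)\bigr)
=2\,\Prob\{N(0,1)>\rho/\tau\}\ge e^{-(1+\epsilon)\rho^2/(2\tau^2)}.
\]

\paragraph{Step 3: The network term.}
Consider the two joint laws of $A$ and $(\alpha_j,y_j)_{j\in[n]}$.
Let $\mathbb Q$ be the law obtained from either of them by replacing $P_{ij}$ with $r_j=S(\alpha_i+\alpha_j)\le a\theta_i\theta_j$ for all $j\ne i$.
Put $\xi_j=y_i^\top Hz_j$. The joint law with $\sigma_i=\pm1$ has density $e^{\Lambda_\pm}$ with respect to $\mathbb Q$, where
\[
\Lambda_\pm=\sum_{j\ne i}\bigl\{\pm\xi_jA_{ij}-\log(1-r_j+r_je^{\pm\xi_j})\bigr\}.
\]
Thus $\aff(\Prob_\sigma,\Prob_{\sigma'})\ge\E_{\mathbb Q}\,e^{\min(\Lambda_+,\Lambda_-)}$.

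Let $\E'$ denote expectation under $\mathbb Q$ given $(\alpha_i,y_i)$, and suppose that $y_i\in\cB_\epsilon$.
Concavity of the logarithm gives $r\xi\le\log(1-r+re^\xi)\le r(e^\xi-1)$.
The upper bound, together with $e^\xi-1-\xi\ge0$, \eqref{eq:mgf} and $\sum_{j\ne i}\sigma_j=O(1)$, yields
\[
-\E'\Lambda_\pm\le a\theta_i\sum_{j\ne i}\E'\bigl[e^{\pm\xi_j}-1\mp\xi_j\bigr]=na\theta_i(\cosh x_i-1+o(1)).
\]
The summands of $\Lambda_\pm$ are conditionally independent. By the same two bounds on the logarithm, each has second moment at most $4\E'[r_je^{2|\xi_j|}]=O(a\theta_i)$.
Hence $\E'|\Lambda_\pm-\E'\Lambda_\pm|=O(\sqrt{na\theta_i})=o(na\theta_i)$.
Jensen's inequality and Lemma \ref{lem:exponent} now give
\[
\E'e^{\min(\Lambda_+,\Lambda_-)}\ge e^{\E'\min(\Lambda_+,\Lambda_-)}
\ge e^{-na\theta_i(\cosh x_i-1+o(1))}\ge e^{-(1+\epsilon)nI(\alpha_i,y_i)/2}.
\]
Integrating over $\alpha_i$ and $y_i\in\cB_\epsilon$ gives the first term of $\nulow$. \qed

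\begin{remark}\label{rem:bisection}
The lower bound can fail for exact bisections, because errors then come in pairs.
Take $n$ even, $\delta_n=0$, $d=H=\mu=1$, $\omega_i=0$, $na=\log^2n$ and $\tau=e^{-n}$.
The law of $A$ is within total variation distance $O(n^2\tau)$ of the blockmodel with edge probabilities $S(\log a\pm1)$.
Their R\'enyi divergence is $I_0=(2+o(1))\,a(\cosh1-1)$.
Exchanging $k$ nodes from each side alters $2k(n-2k)$ edge probabilities.
By the Bhattacharyya and union bounds, the most likely bisection in that blockmodel is wrong with probability at most
\[
\sum_{1\le k\le n/4}n^{2k}e^{-k(n-2k)I_0}=e^{-(1-o(1))nI_0}.
\]
On the other hand, Lemma \ref{lem:exponent} applied on $\{|y_1-1|\le\tau\}$ gives $\nulow\ge e^{-(1+\epsilon+o(1))nI_0/2}$.
So the minimax risk is $o(\nulow)$ for every $\epsilon\in(0,1)$.
\end{remark}

\end{document}
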